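# WHICH SOLUTION DOES AN ODE-BASED SMOOTHING METHOD FIND?

Claude

*Autonomous unpublished manuscript*

**Abstract.** ODE-based smoothing methods for complementarity problems take time steps $h_k$ along the gradient flow of the smoothed Fischer–Burmeister merit function, while the smoothing parameter $\varepsilon$ decreases to zero. This paper asks which solution is found when there are many. For a linear problem with a sufficient matrix and a bounded solution set of more than one point, every bounded trajectory of the flow is proven to converge. These trajectories share one limit if and only if $\int^\infty\varepsilon^2dt=\infty$. The limit is then the center of the solution set, which is the analytic center in the monotone case. Strict complementarity is not assumed. For full time steps, under local starting conditions and restrictions on $h_k$ and $\varepsilon_k$, the corresponding condition is $\sum h_k\varepsilon_k^2=\infty$. This gives local convergence to the center with any R-order below two, using one linear system per iteration. For monotone nonlinear problems with a strictly complementary solution, bounded trajectories select the analytic center if $\dot\varepsilon=o(\varepsilon^3)$. An example shows that the integral criterion fails for $P_0$ matrices.

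*AMS Mathematics Subject Classification*: 90C33, 65K05, 37N40.

*Key words and phrases*: complementarity problem, ODE-based method, smoothing method, analytic center, global convergence, superlinear convergence.

## 1. Introduction

Given a continuously differentiable mapping $F:R^n\to R^n$, the complementarity problem asks for a vector $x$ with

$$x\ge0,\quad F(x)\ge0,\quad x^TF(x)=0.\tag{1.1}$$

Kanzow's smoothing [2] of the Fischer–Burmeister function leads to

$$\Phi_\varepsilon(x)_i=\sqrt{x_i^2+F_i(x)^2+2\varepsilon}-x_i-F_i(x),\qquad \psi_\varepsilon(x)=\tfrac12\|\Phi_\varepsilon(x)\|^2 .$$

The zeros of $\Phi_0$ are the solutions of (1.1), and the zeros of $\Phi_\varepsilon$, $\varepsilon>0$, form the central path.

Building on [3] and [4], Zhou and Ou [1] proposed a hybrid method for $P_0$ functions. Its trial step comes from one linear system. It is a linearly implicit Euler step of length $h_k$, with the Gauss–Newton matrix, for

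$$\dot x=-\nabla\psi_{\varepsilon(t)}(x).\tag{1.2}$$

The time step is doubled after each success, and $\varepsilon$ is reduced by a separate rule. Their global theorem states that accumulation points are solutions, and their local analysis concerns isolated solutions. This leaves a natural question: *when the solution is not unique, how does the race between the time step and the smoothing parameter decide which solution is found?*

For interior-point methods much is known about the limit. The central path of a monotone problem with a strictly complementary solution ends at the analytic center of the solution set [5], and path-following methods have maximally complementary accumulation points [6]. The Mizuno–Todd–Ye method converges to the analytic center [7, 8], but these results require a strictly complementary solution, and the method solves two linear systems per iteration.

Less is known for smoothing methods. Huang, Qi and Sun [9] obtain subquadratic convergence under nonsingularity, or under monotonicity and strict complementarity, without identifying the limit. Sun and Huang [10] reach some maximally complementary solution of a problem with a sufficient matrix. Zhao and Li [11] select the least norm solution of a linear program by adding a regularization term.

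The idea that a slowly vanishing parameter selects a limit, while a rapidly vanishing one does not, was developed by Attouch and Cominetti [12] for convex gradient flows. For Tikhonov regularization the relevant condition is $\int^\infty\varepsilon\,dt=\infty$, see [13]. However, these results rest on convexity or monotonicity, and $\psi_\varepsilon$ is in general not convex. The flow (1.2) with $\varepsilon=0$ was studied in [14].

In this paper we show that the deciding quantity is the *square* of the smoothing parameter. For sufficient matrices and a bounded solution set of more than one point, the bounded trajectories of (1.2) all tend to the center exactly when $\int^\infty\varepsilon^2dt=\infty$. For $\varepsilon=(1+t)^{-p}$, all of them do so if $p\le1/2$, and almost none if $p>1/2$. The proof separates a fast motion towards the solution set from a slow motion along it, as in singular perturbation theory. The main work is to do this uniformly up to the boundary of the solution set and without strict complementarity, where $\psi_0$ need not be twice differentiable. Our discrete result is local and concerns full steps. If $h_k$ is doubled and $\varepsilon_k$ is multiplied by $\theta\in[1/2,1)$, it places the threshold at $\theta=1/\sqrt2$.

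Section 2 describes the solution set and its center. Section 3 states the flow and the iteration. They are analyzed in Sections 4 and 5, respectively. Section 6 gives two examples.

## 2. Preliminaries

**Notation.** Products, quotients and roots of vectors are componentwise, and $\|\cdot\|$ is the Euclidean norm. The positive constants $c,C$, and those implied by $O(\cdot)$, may change from line to line. Unless stated otherwise, they depend only on $F$ and on a bounded set containing $(x,\varepsilon)$. We write $a\asymp b$ for $cb\le a\le Cb$.

For $\varepsilon>0$ put $y=F(x)$, $\phi=\Phi_\varepsilon(x)$, $G=-\Phi_\varepsilon'(x)$ and

$$r=\sqrt{x^2+y^2+2\varepsilon},\qquad \tilde x=r-y=x+\phi,\qquad \tilde y=r-x=y+\phi .$$

Then $0<\tilde x,\tilde y<2r$, and direct calculation gives

$$\tilde x\tilde y=\varepsilon+\phi^2/2,\qquad Gd=(\tilde y\,d+\tilde x\,F'(x)d)/r,\qquad \|\Phi_0(x)-\phi\|\le\sqrt{2n\varepsilon}.\tag{2.1}$$

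If $F$ is affine, then for every $x'$ and $y'=F(x')$,

$$\phi-G(x'-x)=(2\varepsilon-\tilde yx'-\tilde xy')/r.\tag{2.2}$$

A matrix $M$ is **sufficient** if $d\,(Md)\le0$ implies $d\,(Md)=0$, and the same holds for $M^T$. By Väliaho's theorem [15], there is then a number $\chi\ge1$ such that every pair $(a,b)=(d,Md)$ satisfies

$$\sum_i\max\{-a_ib_i,0\}\le\chi\sum_i\max\{a_ib_i,0\}.$$

We call such pairs **admissible**. Monotone matrices have $\chi=1$. If all products $a_ib_i$ of an admissible pair are nonpositive, they all vanish.

The next estimate is standard in interior-point theory [16]; see [17] for a sharp version.

**Lemma 2.1.** Let $(a,b)$ be admissible, let $\alpha,\beta$ be positive vectors, and put $\omega=\sqrt{\alpha\beta}$ and $g=\alpha a+\beta b$. Then

$$|a_i|\le\sqrt\chi\,\frac{\beta_i}{\omega_i}\,\|g/\omega\|,\qquad |b_i|\le\sqrt\chi\,\frac{\alpha_i}{\omega_i}\,\|g/\omega\|.$$

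*Proof.* The pair $(\alpha a/\omega,\beta b/\omega)$ has the same products, so we may assume $\alpha=\beta=1$. Since $4a_ib_i\le g_i^2$, we get $\|a\|^2+\|b\|^2=\|g\|^2-2a^Tb\le\|g\|^2+\frac{\chi-1}2\|g\|^2$. □

Except in Lemma 3.1, Theorem 4.6 and Example 6.2, we assume the following.

**A1** $F(x)=Mx+q$ with $M$ sufficient, and the solution set $S$ is bounded and has more than one point.

For two solutions, $(x-x')(y-y')=-xy'-x'y\le0$, so $xy'=x'y=0$. Hence $S$ is convex, and the sets

$$B=\{i:x_i>0\text{ for some solution}\},\qquad N=\{i:y_i>0\text{ for some solution}\}$$

are disjoint. Let $J=B\cup N$ and let $Z$ be its complement. Define the affine maps

$$u(x)=(x_B,y_N)\in R^J,\qquad v(x)=(y_B,x_N)\in R^J,\qquad w(x)=(x_Z,y_Z),$$

and put $\tilde u=u+\phi_J$ and $\tilde v=v+\phi_J$. Let $U,V$ be the linear parts of $u,v$. Let $\mathcal V$ be the range of $V$, and let $\Pi$ be the orthogonal projector of $R^J$ onto $\mathcal V^\perp$. Since $v$ vanishes on $S$, we have $v(x)\in\mathcal V$ for all $x$.

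With $\mathcal A=\{x:v=0,\ w=0\}$ we have $S=\{x\in\mathcal A:u\ge0\}$. The set $S^\circ=\{x\in\mathcal A:u>0\}$ of **maximally complementary** solutions is dense in $S$. Let $L$ be the direction space of $\mathcal A$ and let $P$ be the orthogonal projector onto $L$. The map $U$ is injective on $L$. Let $\bar x$ be the projection of $x$ onto $\mathcal A$, and put

$$\bar u=u(\bar x),\qquad \sigma=\|x-\bar x\|+\sqrt\varepsilon .$$

Then $\|x-\bar x\|\asymp\|v\|+\|w\|$. By (2.1), for $d\in R^n$ and $\ell\in L$,

$$(Gd)_J=(\tilde v\,Ud+\tilde u\,Vd)/r_J,\qquad (G\ell)_J=\tilde v\,U\ell/r_J,\qquad (G\ell)_Z=0.\tag{2.3}$$

**Lemma 2.2.** (i) The pair $(U\ell,b)$ is admissible for all $\ell\in L$ and $b\in\mathcal V$.

(ii) For every positive $\alpha\in R^J$, we have $R^J=(\alpha\,UL)\oplus\mathcal V$.

*Proof.* (i) Let $b=Vd$. The products of the pair $(d+s\ell,M(d+s\ell))$ are $(Ud+sU\ell)b$ on $J$ and do not depend on $s$ on $Z$. Divide by $s$ and let $s\to\infty$.

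(ii) The sum is direct by (i). Given $g\in R^J$ and $s>0$, consider the square system

$$s\alpha\,Ud+Vd=sg,\qquad d_Z+(Md)_Z=0.$$

By Lemma 2.1 it is nonsingular. As $s\to0$, its solution satisfies $Ud=O(1)$, $Vd=O(s)$ and $d_Z,(Md)_Z=O(\sqrt s)$. Thus $d$ accumulates at some $\ell\in L$, and $g-\alpha\,U\ell$ is a limit of vectors $Vd/s\in\mathcal V$. □

On $S^\circ$ define

$$W=\tfrac12\|\Pi(1/u)\|^2,\qquad \Lambda=(1+W)^{-1/2}.$$

Their gradients within $\mathcal A$ are

$$\nabla W=-PU^T\big(\Pi(1/u)/u^2\big),\qquad \nabla\Lambda=-\tfrac12\Lambda^3\nabla W.\tag{2.4}$$

**Lemma 2.3.** There is exactly one $x^c\in S^\circ$ with $1/u(x^c)\in\mathcal V$, that is, with $\Lambda(x^c)=1$. On $S^\circ$ we have $\Lambda\asymp\min_iu_i$ and $\|\nabla\Lambda\|\le C$. For each $\vartheta<1$, $\|\nabla\Lambda\|$ is bounded away from zero on $\{\Lambda\le\vartheta\}$.

*Proof.* Put $m=\min_iu_i$. Clearly $W\le Cm^{-2}$ and $\|\nabla W\|\le Cm^{-3}$. We prove the reverse inequalities for small $m$.

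Take any sequence in $S^\circ$ with $m\to0$. Along a subsequence, $x\to x^*$ and $m/u\to a\ge0$ with $a\neq0$. On the support $I$ of $a$ we have $u_I=O(m)$, so $u_I(x^*)=0$. For $x'\in S^\circ$, the products of the pair $(U(x^*-x'),a)$ are nonpositive and not all zero. By Lemma 2.2(i), $a\notin\mathcal V$. Hence $m^2W\to\frac12\|\Pi a\|^2>0$.

The affine set $\{x\in\mathcal A:u_I=0\}$ contains $x^*$. So there are vectors $\ell\in L$ with $\ell=O(m)$ and $(U\ell)_I=u_I$. Then $m\,U\ell/u^2\to a$, and $-m^2\nabla W^T\ell\to\|\Pi a\|^2$. Thus $m^3\|\nabla W\|$ stays away from zero, and both reverse inequalities follow.

In particular $W$ attains its minimum on $S^\circ$. At any critical point, $\Pi(1/u)$ is orthogonal to $u^{-2}UL$ and to $\mathcal V$, so it vanishes by Lemma 2.2(ii). For two such points, the pair $(u-u',1/u-1/u')$ is admissible with nonpositive products, so $u=u'$. The remaining assertions follow from (2.4) and compactness. □

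We call $x^c$ the **center** and write $y^c=F(x^c)$, $u^c=u(x^c)$. If $M$ is monotone, Lemma 2.2 gives $\mathcal V=(UL)^\perp$. Then $x^c$ maximizes $\sum_{i\in J}\log u_i$ on $S^\circ$, so it is the analytic center. In general it is the known end point of the central path [16, 18]; see Remark 5.1.

**Lemma 2.4.** On bounded sets, $\sigma\le C(\|\phi\|+\sqrt\varepsilon)$ and $\|\tilde v\|\le C(\|\phi\|+\varepsilon)$.

*Proof.* Every solvable linear complementarity problem satisfies $\operatorname{dist}(x,S)\le C\|\min(x,y)\|$ on bounded sets [19]. Also $(2-\sqrt2)\|\min(x,y)\|\le\|\Phi_0(x)\|$ [20]. With (2.1) this gives the first bound.

By (2.1), $xy=O(\|\phi\|+\varepsilon)$. Up to errors of this size, the products of the admissible pair $(x-x^c,y-y^c)$ are $-u^c\tilde v<0$ on $J$ and zero on $Z$. This gives the second bound. □

## 3. Algorithm

A **schedule** is a positive, nonincreasing $C^1$ function $\varepsilon(t)$ on $[0,\infty)$ that tends to zero. A **trajectory** is a solution on $[0,\infty)$ of (1.2), which reads $\dot x=G^T\phi$. The discrete counterpart is as follows.

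**Algorithm S**

**Step 0.** Choose $x^0\in R^n$, numbers $\varepsilon_k>0$ and time steps $h_k\in(0,\infty]$. Set $k:=0$.

**Step 1.** With $\phi$ and $G$ evaluated at $(x^k,\varepsilon_k)$, solve

$$(G^TG+h_k^{-1}I)\,d_k=G^T\phi.\tag{3.1}$$

**Step 2.** Set $x^{k+1}=x^k+d_k$ and $k:=k+1$, and go to Step 1.

**Remark 3.1.** System (3.1) is the one used in [1]. Here the parameters are prescribed and every step is accepted. We do not analyze the ratio test, the line search or the residual-based rule for $\varepsilon_k$ of [1].

**Lemma 3.1.** (i) If $F$ is monotone, or affine with a sufficient matrix, then $G$ is nonsingular, and on bounded sets

$$\|G^{-1}\|+\|G^{-1}(1/r)\|\le C/\varepsilon.\tag{3.2}$$

(ii) For any $F$, along a trajectory,

$$\dot\phi=-GG^T\phi+\dot\varepsilon/r,\qquad \|\dot\varepsilon/r\|\le-\tfrac{d}{dt}\sqrt{2n\varepsilon}.\tag{3.3}$$

The function $Y=\|\phi\|+\sqrt{2n\varepsilon}$ is nonincreasing, and $\dot Y\le-\|\dot x\|^2/\|\phi\|$ where $\phi\ne0$.

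(iii) If $F$ is affine, every starting point has a unique trajectory, and $x(0)\mapsto x(t)$ is a diffeomorphism of $R^n$.

*Proof.* For (i), use Lemma 2.1 with $\alpha=\tilde y$ and $\beta=\tilde x$, so that $\omega\ge\sqrt\varepsilon$. Part (ii) follows by differentiation and from $r\ge\sqrt{2\varepsilon}$. In (iii), the vector field is smooth in $x$ and grows at most linearly. □

**Remark 3.2.** By (ii) and (2.1), $\|\Phi_0(x(t))\|\le\|\Phi_0(x(0))\|+2\sqrt{2n\varepsilon(0)}$. Hence the trajectory is bounded under the level set assumption of [1], with $\varepsilon(0)$ chosen as there. If $M$ is an $R_0$ matrix, all level sets are bounded, and so are all trajectories.

## 4. Global convergence

In this section we determine the limits of the flow. We begin with a gradient inequality that holds when the residual is not small compared with $\sqrt\varepsilon$.

**Lemma 4.1.** For each bounded set and each $\zeta>0$ there is $c>0$ such that, on this set, $\|\phi\|\ge\zeta\sqrt\varepsilon$ implies $\|G^T\phi\|\ge c\|\phi\|$.

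*Proof.* Otherwise there is a sequence with $s=\|\phi\|\ge\zeta\sqrt\varepsilon$ and $G^T\phi/s\to0$. We may assume that $x\to x^*$, $\phi/s\to b$, $\tilde y/r\to\alpha$, $\tilde x/r\to\beta$, and that each $r_i/s$ converges in $[0,\infty]$. Let $I$ be the set of indices for which this limit is finite.

In the limit, $\alpha b+M^T(\beta b)=0$. Sufficiency gives $\alpha\beta b^2=0$. By (2.1), $\alpha_i\beta_i>0$ whenever $i\in I$ and $b_i\ne0$. Hence $b_I=0$. Since $\|b\|=1$, some index lies outside $I$, and so $s\to0$.

For $i\notin I$, the limit of $(x_i,y_i)/r_i$ is a unit vector with coordinate sum one. It is therefore $(1,0)$ or $(0,1)$. In the first case, (2.1) gives $\tilde y_i=O(s^2/r_i)$ and $y_i=O(s)$. The second case is symmetric.

Consider the linear system in $x'$ consisting of $x'_I=y'_I=0$, of $y_i'=0$ for indices of the first kind, and of $x_i'=0$ for those of the second. It is solved by $x^*$, and its residual at $x$ is $O(s)$. So it has a solution $x'=x+O(s)$. By (2.2), the vector $\phi-G(x'-x)$ is $o(s)$ outside $I$, and it is $O(s)$ on $I$. Since $b_I=0$, its inner product with $\phi/s$ is $o(s)$. But this inner product equals $s-(G^T\phi/s)^T(x'-x)=s-o(s)$, a contradiction. □

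From now on $\Lambda$ is evaluated at $\bar x$. Let $z=\Pi\phi_J$, extended by zero on $Z$, and put

$$f=\|\phi-z\|,\qquad H=f+\sqrt{2n\varepsilon},\qquad g=\varepsilon^2/\Lambda^3,\qquad \eta=\sigma/\Lambda .$$

Here $f$ measures the fast part of the residual, and $g$ is the scale of the slow velocity. Let $\Omega$ be the open set of pairs $(x,\varepsilon)$ with $\bar x\in S^\circ$ and $\eta<\eta_0$.

**Lemma 4.2.** If $\eta_0$ is small enough, then on $\Omega$

$$\|\phi\|+\|v\|+\|\tilde v\|\le C(\varepsilon/\Lambda+f),\qquad H\asymp\sigma,\tag{4.1}$$

$$\|Gd\|\ge c\|d\|\quad\text{for }d\perp L,\text{ provided that }\|\phi\|<\sqrt\varepsilon.\tag{4.2}$$

Moreover, at almost every time at which a trajectory is in $\Omega$,

$$\dot H\le-cf+Cg,\qquad \|\dot{\bar x}-2g\nabla\Lambda\|\le C\eta\,(f+g).\tag{4.3}$$

*Proof.* Since $\bar x\in S$, we have $\|\phi\|\le C\sigma=C\eta\Lambda$. The vectors $u,\tilde u,r_J$ equal $\bar u(1+O(\eta))$ componentwise. Thus

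$$\tilde v=(\varepsilon+\phi_J^2/2)/\tilde u=\varepsilon/\bar u+O(\eta)(\varepsilon/\Lambda+\|\phi\|).$$

As $v\in\mathcal V$, we have $z=\Pi\tilde v$. Hence $\|\phi\|\le f+C\varepsilon/\Lambda+C\eta\|\phi\|$. This proves the first part of (4.1), and the second follows from Lemma 2.4. We also obtain

$$\tilde v/r_J=\varepsilon/\bar u^2+O(\eta)(\varepsilon/\Lambda+f)/\Lambda,\qquad \phi_J=\varepsilon\,\Pi(1/\bar u)+O(\eta\varepsilon/\Lambda+f).$$

Multiply these, using $\varepsilon\le\eta^2\Lambda^2$ and $f\le C\eta\Lambda$. By (2.3) and (2.4),

$$\dot{\bar x}=PU^T(\tilde v\phi_J/r_J)=-\varepsilon^2\nabla W(\bar x)+O(\eta)(f+g).\tag{4.4}$$

This is the second part of (4.3).

Next we show that $\|G^T(\phi-z)\|\ge cf$.

*Case 1:* $\|\phi\|\ge\sqrt\varepsilon$. Then $\|z\|\le\|\tilde v\|\le C\eta\|\phi\|$, and the claim follows from Lemma 4.1.

*Case 2:* $\|\phi\|<\sqrt\varepsilon$. Lemma 2.4 gives $r_Z=O(\sqrt\varepsilon)$. By (2.1), the coefficients $\tilde x_i/r_i$ and $\tilde y_i/r_i$, $i\in Z$, lie in a fixed interval $[c,2]$. Define $G_0$ by $(G_0d)_J=Vd$ and $(G_0d)_Z=(Gd)_Z$. Then $\|G-G_0\|\le C\eta$.

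If $G_0d=0$, the products $d_i(Md)_i$ are nonpositive, so they vanish and $d\in L$. By Lemma 2.2(ii), $\dim(\mathcal V\times R^Z)=n-\dim L$. Therefore $G_0$ maps $L^\perp$ isomorphically onto $\mathcal V\times R^Z$, and the inverse is uniformly bounded by compactness. Since $\phi-z\in\mathcal V\times R^Z$, the claim and (4.2) follow.

Finally, $V^Tz=0$ and $\tilde u=r_J-v$ give $G^Tz=U^T(\tilde vz/r_J)-V^T(vz/r_J)$. By (4.1),

$$\|G^Tz\|\le C(\varepsilon/\Lambda+f)^2/\Lambda\le C(g+\eta f).$$

The vector $\phi-z$ is a fixed orthogonal projection of $\phi$. So (3.3) yields

$$f\dot f\le-cf^2+Cf(g+\eta f)-f\,\tfrac d{dt}\sqrt{2n\varepsilon}.$$

This proves the first part of (4.3) where $f>0$. On $\{f=0\}$ we have $\dot f=0$ almost everywhere, so it holds there too. □

**Lemma 4.3.** For each $\vartheta\in[1/2,1)$ there is $\eta_1>0$ with the following property. Suppose that a trajectory has $\bar x\in S^\circ$ and $\eta\le\eta_1$ at a time $t_0$. Let $\sigma_0,\Lambda_0$ be the values of $\sigma,\Lambda$ at that time. Then for $t\ge t_0$ the trajectory stays in $\Omega$, $\Lambda\ge\Lambda_0/3$, and $\sigma\to0$. Moreover,

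(i) if $\int^\infty\varepsilon^2dt=\infty$, then $\liminf\Lambda\ge2\vartheta-1$;

(ii) otherwise $x(t)$ converges to a point of $S^\circ$, and

$$\int_{t_0}^\infty(f+\|\dot{\bar x}\|)\,dt\le C\Big(\sigma_0+\Lambda_0^{-3}\int_{t_0}^\infty\varepsilon^2dt\Big).\tag{4.5}$$

*Proof.* Put $H_0=H(t_0)$. Consider the maximal interval starting at $t_0$ on which the trajectory is in $\Omega$ and $\Lambda>\Lambda_0/4$. There $g\le64\sigma_0^4/\Lambda_0^3\le C\eta_1^3H_0$. If $H\ge2H_0$, then $f\ge H_0$, and (4.3) gives $\dot H<0$ for small $\eta_1$. Hence $H\le2H_0$ and $\eta\le C\eta_1$ on the whole interval.

By (4.3), $\dot\Lambda\ge2g\|\nabla\Lambda\|^2-C\eta_1(f+g)$ and $cf\le Cg-\dot H$. So, for a suitable constant $C_1$, the function $E=\Lambda-C_1\eta_1H$ satisfies

$$\dot E\ge(2\|\nabla\Lambda\|^2-C\eta_1)\,g .$$

Put $\xi=\min\{1-\vartheta,\Lambda_0/6\}$. For small $\eta_1$ we have $0\le\Lambda-E\le C\eta_1^2\Lambda_0\le\xi$. Since $g\ge\varepsilon^2$, Lemma 2.3 gives a constant $c_\vartheta>0$ such that, for small $\eta_1$,

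$$\dot E\ge c_\vartheta\,\varepsilon^2\quad\text{whenever }E\le\vartheta-\xi.\tag{4.6}$$

Consequently $\Lambda\ge E\ge\min\{\Lambda_0,\vartheta\}-\xi\ge\Lambda_0/3$. Together with $\eta\le C\eta_1<\eta_0$, this shows that the interval is $[t_0,\infty)$.

Now $\dot H\le-cH+o(1)$, so $H\to0$ and $\sigma\to0$. In case (i), (4.6) shows that $E\ge\vartheta-\xi\ge2\vartheta-1$ for large $t$. In case (ii), integrating (4.3) gives (4.5), and convergence follows. □

We can now state the main result.

**Theorem 4.4.** Assume A1 and let $\varepsilon(t)$ be any schedule.

(i) Every bounded trajectory converges to a solution. The limit is maximally complementary unless $\varepsilon(t)=O(e^{-ct})$ for some $c>0$.

(ii) If $\int_0^\infty\varepsilon^2dt=\infty$, every bounded trajectory converges to $x^c$.

(iii) If $\int_0^\infty\varepsilon^2dt<\infty$, then for every $x^*\in S$ and every $\rho>0$ there is a nonempty open set of starting points whose trajectories converge to solutions within distance $\rho$ of $x^*$.

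*Proof.* Take a bounded trajectory.

*Case 1:* $\liminf\|\phi\|/\sqrt\varepsilon>0$. By Lemmas 3.1 and 4.1, $\dot Y\le-c\|\dot x\|\le-c'Y$ for large $t$. So the trajectory has finite length, and $Y$ and $\varepsilon$ decay exponentially. Since $\|\Phi_0(x)\|\le Y$, the limit is a solution.

*Case 2:* $\|\phi\|=o(\sqrt\varepsilon)$ along a sequence of times tending to infinity. At these times Lemma 2.4 gives $\sigma=O(\sqrt\varepsilon)$ and $\tilde v=o(\sqrt\varepsilon)$. Since $\tilde u\ge\varepsilon/\tilde v$ and $\bar u=\tilde u+O(\sqrt\varepsilon)$, we get $\min_i\bar u_i/\sqrt\varepsilon\to\infty$. Thus $\bar x\in S^\circ$ eventually and $\eta\to0$ along the sequence, so Lemma 4.3 applies for every $\vartheta$. If the integral is finite, the trajectory converges to a point of $S^\circ$. If it is infinite, then $\Lambda\to1$ and $x(t)\to x^c$.

This proves (i). It also proves (ii), because Case 1 cannot occur when the integral is infinite.

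In (iii) we may assume $x^*\in S^\circ$. For large $t_0$, Lemma 4.3 applies to all trajectories with $\|x(t_0)-x^*\|<\sqrt{\varepsilon(t_0)}$. By (4.5), their limits tend to $x^*$ uniformly as $t_0\to\infty$. By Lemma 3.1(iii), their starting points form a nonempty open set. □

For schedules without abrupt drops, such as powers of $1+t$, part (iii) has a stronger companion.

**Theorem 4.5.** Assume A1, $\int_0^\infty\varepsilon^2dt<\infty$ and $\dot\varepsilon=o(\varepsilon)$. Then for each $x^*\in S$, in particular for $x^c$, the starting points whose trajectories converge to $x^*$ form a set of measure zero.

*Proof.* Fix a trajectory converging to $x^*$. The schedule does not decay exponentially, so Case 2 above holds and $x^*\in S^\circ$. Constants may now depend on $x^*$.

Given a small $\zeta>0$, choose a late time $t_0$ at which $\|\phi\|<\zeta\sqrt\varepsilon$, and a small ball $\mathcal B$ about $x(t_0)$ on which this inequality holds. Lemma 4.3 applies to all trajectories passing through $\mathcal B$ at time $t_0$. Along them $\Lambda\ge c$, and $\lambda=\varepsilon^2+f$ satisfies $\int_{t_0}^\infty\lambda\,dt\le\zeta$. By (4.3), $\dot f\le-cf+o(\sqrt\varepsilon)$, so $f\le\zeta\sqrt\varepsilon$ persists if $t_0$ is late enough. Then (4.1) gives $\|\phi\|\le C\zeta\sqrt\varepsilon<\sqrt\varepsilon$, and (2.1) and (2.3) give $\|GP\|\le C\varepsilon$.

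Write $\nabla^2\psi_\varepsilon=G^TG+\Gamma$ with $\Gamma=\sum_i\phi_i\nabla^2\phi_i$. Since $\|\nabla^2\phi_i\|\le C/r_i$, we have $\|\Gamma\|\le C\zeta$. For $i\in Z$, $\nabla^2\phi_iP=0$. For $i\in J$, the second derivatives of $\phi_i$ that involve $u_i$ are $(v_i^2+2\varepsilon)/r_i^3$ and $-u_iv_i/r_i^3$. Hence (4.1) gives $\|\Gamma P\|\le C(\varepsilon+f)^2\le C\lambda$.

Fix a unit vector $\ell\in L$. Let $\Delta$ solve the variational equation $\dot\Delta=-(G^TG+\Gamma)\Delta$ with $\Delta(t_0)=\ell$. By (4.2), $\|(I-P)\Delta\|\le C(\|G\Delta\|+\varepsilon\|\Delta\|)$. For small $\zeta$ it follows that

$$\tfrac d{dt}\|\Delta\|^2\le-\|G\Delta\|^2+C\lambda\|\Delta\|^2 .$$

Thus $\|\Delta\|\le2$ and $\int_{t_0}^\infty\|G\Delta\|^2dt\le2$. Since $\|P\dot\Delta\|\le C(\varepsilon\|G\Delta\|+\lambda)$, we get $\int_{t_0}^\infty\|P\dot\Delta\|dt\le C\sqrt\zeta\le\frac12$. So $\ell^T\Delta\ge\frac12$ for all $t\ge t_0$.

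Therefore $\ell^Tx(\infty)$ is strictly increasing along every chord of $\mathcal B$ in direction $\ell$, and each chord contains at most one point with limit $x^*$. These points form a Borel set, which is null by Fubini's theorem. Lemma 3.1(iii) and a countable covering finish the proof. □

Slow schedules also select the center for nonlinear problems.

**Theorem 4.6.** Let $F$ be monotone and continuously differentiable, and let the schedule satisfy $\dot\varepsilon=o(\varepsilon^3)$. Along every bounded trajectory, $x>0$ and $F(x)>0$ for large $t$, and $x_iF_i(x)/\varepsilon\to1$ for all $i$. If (1.1) has a strictly complementary solution, then $x(t)$ converges to the analytic center, the unique solution maximizing $\prod_i(x_i+F_i(x))$.

*Proof.* By (3.3), (3.2) and Young's inequality,

$$\tfrac d{dt}\|\phi\|^2=-2\|G^T\phi\|^2+2\dot\varepsilon\,\big(G^{-1}(1/r)\big)^TG^T\phi\le-c\varepsilon^2\|\phi\|^2+C\dot\varepsilon^2/\varepsilon^2 .$$

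So $X=\|\phi\|^2/\varepsilon^2$ satisfies $\dot X\le\varepsilon^2\big(-(c-o(1))X+o(1)\big)$. The hypothesis gives $\varepsilon^{-2}=o(t)$, hence $\int^\infty\varepsilon^2dt=\infty$ and $X\to0$. By (2.1), $\tilde x,\tilde y\ge c\varepsilon$. Thus $x/\tilde x\to1$ and $y/\tilde y\to1$, which proves the first assertion.

The rest is the classical argument for the central path [5]. A strictly complementary solution determines $B$ and $N$, and by monotonicity every solution $x'$ has $v(x')=0$ and $u(x')=x'+y'$. From $(x-x')^T(y-y')\ge0$ we get

$$\sum_iu_i(x')/u_i(x(t))\le n+o(1).$$

Hence any accumulation point $x^*$ is a solution with $u(x^*)>0$ and $\sum_iu_i(x')/u_i(x^*)\le n$. By the arithmetic-geometric mean inequality, $\prod_iu_i(x')\le\prod_iu_i(x^*)$, with equality only for $x'=x^*$. □

**Remark 4.1.** Theorem 4.6 covers $\varepsilon=(1+t)^{-p}$ for $0<p<1/2$. For $p>1/2$ it fails already for affine $F$, by Theorem 4.4(iii). We do not decide the nonlinear case $p=1/2$.

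## 5. Local and superlinear convergence

In this section we analyze Algorithm S near the center. Given $\theta\in(0,1)$ and $\gamma\in(1,2)$, we make the following assumption, in which $\varepsilon_j=\varepsilon_0$ for $j<0$. The constants $\bar\varepsilon$ and $C_0$ are supplied by Theorem 5.2.

**A2** $\varepsilon_0\le\bar\varepsilon$, and for all $k$, $\ \varepsilon_k^\gamma\le\varepsilon_{k+1}\le\theta\varepsilon_k$ and $h_k\varepsilon_k^2\ge C_0\,\varepsilon_{k-n}$.

We first consider a single step $x^+=x+d$ with parameters $\varepsilon,h$. Put

$$e=\|\bar x-x^c\|,\qquad \nu=\|v\|^2/\varepsilon,\qquad \tau=\min\{1,h\varepsilon^2\},\qquad \omega=\sqrt{\tilde x\tilde y}.$$

**Lemma 5.1.** There is $\rho_0>0$ such that, if $e,\sigma,\nu\le\rho_0$ and $h\varepsilon^2\ge\sigma^2$, then $\omega_i\asymp\sqrt\varepsilon$ for $i\in J$, and

$$\|v^+\|\le C\varepsilon,\qquad |x_i^+|+|y_i^+|\le Cr_i\sqrt\varepsilon/\omega_i\quad(i\in Z),\tag{5.1}$$

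$$\|Pd\|\le Ch\varepsilon^2,\qquad e^+\le\frac{e}{1+ch\varepsilon^2}+C\tau e^2+C(\sigma+\nu).\tag{5.2}$$

*Proof.* For small $\rho_0$, the vectors $u,\tilde u,r_J$ equal $\bar u+O(\sigma)$ and are bounded away from zero. Hence

$$\tilde v=\frac{v^2+2\varepsilon}{r_J+u}=\varepsilon\big(1/\bar u+O(\sigma+\nu)\big).\tag{5.3}$$

So $\omega_i\asymp\sqrt\varepsilon$ on $J$, and $\|GP\|\le C\varepsilon$ by (2.3).

Suppose that $\phi-G(x'-x)=O(\varepsilon)$. Then (2.2) and (5.3) give $\tilde y(x'-x^c)+\tilde x(y'-y^c)=O(\varepsilon)$. By Lemma 2.1,

$$|x_i'-x_i^c|\le C\sqrt\varepsilon\,\tilde x_i/\omega_i,\qquad |y_i'-y_i^c|\le C\sqrt\varepsilon\,\tilde y_i/\omega_i .$$

Therefore $x'$ is bounded, satisfies the bounds (5.1), and lies within $C\sigma$ of $\mathcal A$.

This applies to the Newton point $\hat x=x+\hat d$, where $\hat d=G^{-1}\phi$. The step $d$ minimizes $\|\phi-Gd\|^2+\|d\|^2/h$. Comparing it with $(I-P)\hat d$, we obtain

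$$\|\phi-Gd\|^2\le\|GP\hat d\|^2+\|(I-P)\hat d\|^2/h\le C\varepsilon^2+C\sigma^2/h\le C\varepsilon^2.$$

So the preceding paragraph applies to $x^+$ too, which proves (5.1). For finite $h$ we have $d=hG^T(\phi-Gd)$, which proves the first part of (5.2).

Put $\ell=P(\hat x-x^c)$, so that $u(\hat x)=u^c+U\ell+O(\sigma)$. By (2.2), $\tilde v\,u(\hat x)+\tilde u\,v(\hat x)=2\varepsilon$. Divide by $\varepsilon\tilde u$ and use (5.3):

$$\frac{U\ell}{\bar u^2}+\Big(\frac{v(\hat x)}\varepsilon-\frac1{u^c}\Big)=-\frac{(\bar u-u^c)^2}{\bar u^2u^c}+O(\sigma+\nu).$$

The term in parentheses lies in $\mathcal V$. Lemmas 2.2(i) and 2.1 give $\|\ell\|\le C(e^2+\sigma+\nu)$.

Finally let $Q=(I+hG^TG)^{-1}$, with $Q=0$ if $h=\infty$. Then

$$x^+-x^c=Q(x-x^c)+(I-Q)(\hat x-x^c).$$

By (3.2), $\|Q\|\le1/(1+ch\varepsilon^2)$. The positive semidefinite matrix $I-Q$ is bounded above by $I$ and by $hG^TG$, so $\|P(I-Q)P\|\le C\tau$. Applying $P$ to the last identity proves the second part of (5.2). □

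**Theorem 5.2.** Assume A1. There is $\rho>0$, depending only on $M$ and $q$, with the following property. Given $\theta\in(0,1)$, $\gamma\in(1,2)$ and $K>0$, there are $\bar\varepsilon,C_0,C>0$ such that, if A2 holds and

$$\|x^0-x^c\|\le\rho,\qquad \|v(x^0)\|\le K\varepsilon_0,\qquad \|w(x^0)\|\le K\sqrt{\varepsilon_0},\tag{5.4}$$

then Algorithm S converges to a point $x^\infty\in S^\circ$. Moreover,

(i) if $\sum h_k\varepsilon_k^2=\infty$, then $x^\infty=x^c$;

(ii) otherwise $\|x^\infty-x^0\|\le C\big(\sqrt{\varepsilon_0}+\sum h_k\varepsilon_k^2\big)$.

*Proof.* Decrease $\rho_0$ so that (5.2) implies

$$e^+\le(1-c\tau)e+C(\sigma+\nu),\tag{5.5}$$

and put $\rho=\rho_0/2$. Below, constants may depend on $\theta,\gamma,K$, but not on $C_0$ or on $\bar\varepsilon\le1$. We prove by induction that the hypotheses of Lemma 5.1 hold at every step. Suppose that they hold at all steps before $k$.

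Let $R_j=\max_{i\in Z}r_i^j$, with $R_j=0$ if $Z$ is empty. We claim that

$$R_k\le C\sqrt{\varepsilon_{k-n}}.\tag{5.6}$$

Assume that $Z\ne\emptyset$. Since $\sqrt\varepsilon\le\omega_i\le2r_i$, (5.1) gives

$$r_i^{j+1}\le Cr_i^j\sqrt{\varepsilon_j}/\omega_i^j\le Cr_i^j\qquad(i\in Z,\ j<k).\tag{5.7}$$

With (5.4) this proves (5.6) for $k<n$.

For $j<k$, let $i(j)$ maximize $\omega_i^j$ over $Z$. By Lemma 2.4, (2.1) and $\omega_J=O(\sqrt\varepsilon)$, we have $R_j\le C\omega^j_{i(j)}$. Hence

$$R_j\le Cr^j_{i(j)},\qquad r^{j+1}_{i(j)}\le C\sqrt{\varepsilon_j}.$$

Let $k\ge n$. Since $|Z|<n$, two steps $j<j'$ among $k-n,\dots,k-1$ have the same index $i$. Then (5.7) gives

$$R_k\le CR_{j'}\le Cr_i^{j'}\le Cr_i^{j+1}\le C\sqrt{\varepsilon_j},$$

which proves (5.6).

Also $\|v^k\|\le C\varepsilon_{k-1}$, by (5.1) or (5.4). With $a=\min\{1/2,\,2-\gamma\}$ we conclude that

$$\sigma_k\le C\sqrt{\varepsilon_{k-n}},\qquad \sigma_k+\nu_k\le C\varepsilon_{k-n}^{\,a}.\tag{5.8}$$

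The same bounds hold at the earlier steps, so (5.5) gives $e_k\le\rho+C\varepsilon_0^a$. For small $\bar\varepsilon$ and large $C_0$, the hypotheses of Lemma 5.1 therefore hold at step $k$. This completes the induction.

By (5.8), $\sum(\sigma_k+\nu_k)<\infty$. In case (i), $\sum\tau_k=\infty$, so (5.5) gives $e_k\to0$. In case (ii), sum the first inequality of (5.2). □

The divergence condition in (i) cannot be weakened. Every tail of the sequences $h_k,\varepsilon_k$ satisfies A2 again. If the series converges, then by (ii) a late tail, started at any solution within $\rho$ of $x^c$, ends as close to that solution as we please.

The doubling rule of [1] now gives a numerical threshold.

**Corollary 5.3.** Assume A1 and (5.4). Let $h_k=2^kh_0$ and $\varepsilon_k=\theta^k\varepsilon_0$, where $1/2\le\theta<1$, $\varepsilon_0$ is small enough and $h_0\varepsilon_0\ge2^nC_0$. If $\theta\ge1/\sqrt2$, then $x^k\to x^c$. If $\theta<1/\sqrt2$, then $\|x^\infty-x^0\|\le C(\sqrt{\varepsilon_0}+h_0\varepsilon_0^2)$.

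*Proof.* Assumption A2 holds with $\gamma=3/2$, and $h_k\varepsilon_k^2=h_0\varepsilon_0^2(2\theta^2)^k$. □

With longer time steps, selection of the center is compatible with superlinear convergence.

**Corollary 5.4.** Assume A1 and (5.4). Let $1<\gamma<2$, $\varepsilon_{k+1}=\varepsilon_k^\gamma$ and $h_k\ge\varepsilon_k^{-3}$, with $\varepsilon_0$ small enough. Then $x^k\to x^c$ with R-order at least $\gamma$.

*Proof.* Theorem 5.2(i) applies with $\theta=1/2$, so $e_k\to0$. By (5.2) and (5.8), $e_{k+1}\le C_2(e_k^2+\varepsilon_{k-n}^a)$ for a constant $C_2$. Put $E_k=2C_2e_k$ and fix $0<b_0<a\gamma^{-n-1}$. There is $k_1$ such that $E_{k_1}<1$ and

$$E_{k+1}\le\tfrac12E_k^2+\tfrac12\varepsilon_{k+1}^{b_0}\qquad(k\ge k_1).$$

Choose $b\in(0,b_0]$ with $E_{k_1}\le\varepsilon_{k_1}^b$. Since $\gamma<2$, induction gives $E_k\le\varepsilon_k^b$ for all $k\ge k_1$. Together with (5.8), this gives $\|x^k-x^c\|=O(\varepsilon_0^{\,b\gamma^k})$. □

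**Remark 5.1.** Condition (5.4) can be met without knowing $B,N,Z$. Let $x$ lie in a fixed bounded set and satisfy $\|\Phi_\varepsilon(x)\|\le\varepsilon^2$. Lemma 2.4 and (2.1) give $v=O(\varepsilon)$, $w=O(\sqrt\varepsilon)$, $\tilde u\ge c$ and $v/\varepsilon=1/\tilde u+O(\varepsilon)$. As $\varepsilon\to0$, every accumulation point of such $x$ lies in $S^\circ$ and has $1/u\in\mathcal V$, so it equals $x^c$. Hence (5.4) holds for a fixed $K$ once $\varepsilon$ is small. Since $G$ is nonsingular, such an $x$ is found by any method whose iterates stay in the bounded set and accumulate at a stationary point of $\psi_\varepsilon$. How small $\varepsilon$ must be depends on the data.

## 6. Examples

The two examples below are analytical; no numerical experiments are reported. In both, $\varepsilon=(1+t)^{-p}$ and $M$ is nonnegative with positive diagonal. Thus $M$ is an $R_0$ matrix and all trajectories are bounded.

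**Example 6.1.** Let $F_1(x)=F_2(x)=x_1+x_2-1$. The solutions are $(\frac12+s,\frac12-s)$ with $|s|\le\frac12$, and $W=\frac14(1/x_1-1/x_2)^2$. The leading term of (4.4) is $\dot s=-16\varepsilon^2(s+O(s^3))$ near the midpoint. By Theorems 4.4 and 4.5, every trajectory tends to the midpoint if $0<p\le1/2$, and almost none does if $p>1/2$.

**Example 6.2.** Theorem 4.4(ii) does not extend to $P_0$ matrices. Let $1/3<p\le1/2$, so that $\int^\infty\varepsilon^2dt=\infty$, and take

$$M=\begin{pmatrix}1&1&1&0\\1&1&0&1\\0&0&1&1\\0&0&1&1\end{pmatrix},\qquad q=-\begin{pmatrix}3\\3\\2\\2\end{pmatrix}.$$

The matrix is block triangular with positive semidefinite diagonal blocks, so it is $P_0$. The set $\{y=0\}$ is the line $x^s=(1+s,1-s,1,1)^T$, and $x^s$ is a solution for $|s|\le1$. Consider the trajectory with $x(t_0)=x^s$, where $|s|\le1/4$ and $t_0$ is large. We follow it while all $x_i\in[\frac12,\frac32]$, and write $\bar x$ for the projection onto the line.

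First, $\|\phi\|\le K\varepsilon$ for a large constant $K$. This holds strictly at $t_0$. Suppose that equality holds at some time, where $K^2\varepsilon\le1$. Then $\tilde y=O(\varepsilon)$ and $\|x-\bar x\|\le C\|y\|\le C\|\phi\|$, and (2.2) gives $\phi-G(\bar x-x)=O(\varepsilon)$. These constants do not depend on $K$. Taking the inner product with $\phi$ gives $\|G^T\phi\|\ge c\|\phi\|$. Since $1/r\le2$ and $\dot\varepsilon=o(\varepsilon)$, (3.3) shows that $\|\phi\|-K\varepsilon$ is decreasing at that time. This proves the bound. Hence $x-\bar x=O(\varepsilon)$, and by (3.3) the integral of $\|\dot x\|^2$ from time $t$ onwards is at most $C\varepsilon(t)^2$.

Next put $b=\tilde x\phi/r$. Then $\dot x=\tilde y\phi/r+M^Tb$, where

$$M^Tb=(b_1+b_2,\ b_1+b_2,\ b_1+b_3+b_4,\ b_2+b_3+b_4)^T.$$

It follows that

$$|\dot x_1-\dot x_2|\le C\varepsilon(|b_1|+|b_2|)\le C\varepsilon\|M^Tb\|\le C(\varepsilon\|\dot x\|+\varepsilon^3).$$

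By the Cauchy–Schwarz inequality, the variation of $x_1-x_2$ over $[t,2t]$ is at most $C(t^{1/2-2p}+t^{1-3p})$. Summing over $t=2^jt_0$, we see that the total variation tends to zero as $t_0\to\infty$. So the trajectory never leaves the box, and it converges to a solution arbitrarily close to $x^s$. Different trajectories therefore have different limits, although $\int^\infty\varepsilon^2dt=\infty$.
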